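\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\mad}{\mu_{\rm ad}}
\newcommand{\man}{\mu_{\rm ant}}
\newcommand{\fin}{\hfill$\Box$\medskip}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1}.}

\begin{document}

\title{\bf Non-anticipating H\"older controls\\ below the Young threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns a scalar equation driven by a continuous random signal $g$, in which the coefficient of $dg_t$ depends on an adapted control from a ball of the H\"older space $\C^\mu$. There are two cases. When this coefficient is the control itself, we show that the states are bounded in probability if and only if, under an equivalent probability, the mean variations $m_j$ of $g$ along shifted dyadic partitions satisfy $\sum_j2^{-j\mu}m_j<\infty$. If such a signal is $\beta$-H\"older with $\beta>\mu$, it is a local martingale plus a process of finite $(1+\mu/\beta)$-variation. For signals which are H\"older of every order below some $\beta>1/2$, we deduce that the critical exponents of adapted and of anticipating controls fill exactly the region $0\le\mad\le\man\le\mad/(\mad+\beta)$. When the coefficients also depend on the state, are smooth and bounded, and $g$ is $\beta$-H\"older with $\beta>1/2$, the same condition on the $m_j$ makes the equation well posed, even if $\mu+\beta\le1$. Every bounded continuous running cost then has an optimal randomized control.
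\end{abstract}

\section{Introduction}

When the noise of a system is not a semimartingale, as happens for fractional Brownian motion (fBm), it is delicate to let a control act on its coefficient. Mazliak and Nourdin \cite{MN} considered the equation
\begin{equation}\label{eq}
x^u_t=x_0+\int_0^t\sigma(s,x^u_s,u_s)\,dg_s+\int_0^tb(s,x^u_s,u_s)\,ds,\qquad t\in[0,1],
\end{equation}
for a fixed function $g\in\C^\beta$, $\beta>1/2$. They obtained optimal controls by confining $u$ to a bounded set of $\C^\mu$, under Young's condition $\mu>1-\beta$, and asked whether less regularity could be required. Their motivation was a stochastic problem, but they argued path by path. Such an argument allows the controller to know the future of the noise. An actual controller does not know it, and It\^o's integral shows that this ignorance can take the place of regularity.

Two lines of work bear on this point.
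\begin{enumerate}
\item In pathwise control, Diehl, Friz and Gassiat \cite{DFG} observed that the problem degenerates when unrestricted controls enter $\sigma$. Later papers either keep the control in the drift, as in \cite{CHT}, or penalize its irregularity so that the integral exists path by path \cite{AC,ICC}.
\item For adapted integrands which are only bounded, the Bichteler--Dellacherie theorem \cite{Bi,DM} says that the integrators are the semimartingales. Restricting to continuous integrands gives the same class \cite{BS}. For more regular integrands, L\^e's stochastic sewing lemma \cite{Le} and related results \cite{FZ,HL,MP} construct integrals outside Young's range. Their conditions are sufficient ones, and we know of no converse for H\"older integrands.
\end{enumerate}

Here we keep the H\"older ball of \cite{MN}, we let $g$ be an arbitrary continuous real process, and we require the controls to be adapted.
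\begin{quote}
{\bf Problem}: `For which signals $g$ can (\ref{eq}) be controlled by the adapted processes of a ball of $\C^\mu$, and how much smaller can $\mu$ be than for a controller who anticipates?'
\end{quote}
We answer in two stages.
\begin{enumerate}
\item If $\sigma$ does {\it not} depend on the state, the question is whether the integrals $\int u\,dg$ are bounded in probability. We then call $g$ a $\mu$-integrator. Theorem \ref{char} characterizes these processes for every $\mu\in(0,1)$. Theorem \ref{dec} shows that a $\mu$-integrator with $\beta$-H\"older paths, $\beta>\mu$, is a local martingale plus a process of finite $(1+\mu/\beta)$-variation.

Let $\mad$ and $\man$ be the critical values of $\mu$ for adapted and for anticipating controls. If the paths are H\"older of every order below $\beta\in(1/2,1)$, we obtain
\begin{equation}\label{region}
0\le\mad\le\man\le\frac{\mad}{\mad+\beta}\,,
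\end{equation}
and every such pair occurs for a signal with stationary increments (Theorems \ref{ineq} and \ref{pairs}). Thus adaptedness can lower the threshold although $g$ has no quadratic variation. It never does so when $\man=1-\beta$, as for fBm. Nor does it for any continuous signal with $\man>1/2$.
\item If $\sigma$ {\it does} depend on the state, we assume that $g$ is a $\mu$-integrator with paths in $\C^\beta$, $\beta>1/2$, and that $\sigma$ and $b$ are smooth and bounded. We prove that (\ref{eq}) is well posed, with no condition on $\mu+\beta$ (Theorem \ref{sde}). For a bounded continuous running cost, an optimal randomized control exists, and randomization does not change the value (Theorem \ref{opt}). We do not claim that randomization can be avoided.
\end{enumerate}

Several ideas are borrowed. The change of probability comes from the classical proof of the Bichteler--Dellacherie theorem \cite{DM,Yan}. Our Riemann sums converge by Doob's decomposition, as in \cite{Le}. Sums of a martingale and a process of finite $p$-variation, $p<2$, are Dirichlet processes in F\"ollmer's sense \cite{Fo}, and their calculus was developed by Bertoin \cite{Be}. The compactness of randomized controls goes back to \cite{BC}; for their approximation by adapted ones, see \cite{BL}.

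Section 2 collects the facts on $p$-variation that we use. Section 3 treats the case where $\sigma$ does not depend on $x$, and Section 4 the case where it does.

\section{Variations of functions and of martingales}

Let $f$ be a function from $[0,1]$ to a Hilbert space. We write $|f|_\infty$ for its uniform norm, $|f|_\mu$ for its H\"older seminorm of order $\mu$, and $|f|_{\infty,\mu}=|f|_\infty+|f|_\mu$. For $p\ge1$ and $D\subset[0,1]$, set
$$
V_p(f;D)^p=\sup\sum_i|f_{t_{i+1}}-f_{t_i}|^p,\qquad V_p(f)=V_p(f;[0,1]),
$$
the supremum being over finite increasing sequences in $D$. A partition $\pi$ of $[0,1]$ is regarded both as a set of points and as a family of intervals. Cutting each increment at the first and last points of $\pi$ that it contains gives
\begin{equation}\label{cut}
V_p(f)^p\le3^{p-1}\Big(V_p(f;\pi)^p+\sum_{I\in\pi}V_p(f;I)^p\Big).
\end{equation}
Let $N_\lambda(f)$ be the largest number of non-overlapping intervals over which the increment of $f$ has norm greater than $\lambda$. Directly from the definitions,
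\begin{equation}\label{count}
\begin{gathered}
N_{2\lambda}(f+f')\le N_\lambda(f)+N_\lambda(f'),\\
\sup_{\lambda>0}\lambda^pN_\lambda(f)\le V_p(f)^p\le p\int_0^\infty\lambda^{p-1}N_\lambda(f)\,d\lambda .
\end{gathered}
\end{equation}
The letter $C$ denotes constants which may change from line to line.

If $f,h$ are continuous, of finite $p$- and $p'$-variation with $1/p+1/p'>1$, the Young integral \cite{Yo} exists and
\begin{equation}\label{young}
\Big|\int_s^t\langle f_r-f_s,dh_r\rangle\Big|\le C\,V_p(f;[s,t])\,V_{p'}(h;[s,t]).
\end{equation}
We shall use the corresponding theorem on differential equations \cite{Ly,LCL}.

\begin{prop}\label{lyons}
Let $\mathcal E$ be a Hilbert space, $1\le p<2$, and let $F:\R\to\mathcal E$ be of class ${\rm C}^3$, bounded together with its derivatives. For every continuous $Y:[0,1]\to\mathcal E$ of finite $p$-variation, the equation $x_t=x_0+\int_0^t\langle F(x_s),dY_s\rangle$ has a unique continuous solution $\Phi(Y)$ of finite $p$-variation. The map $\Phi$ is Lipschitz for $V_p$ on each set where $V_p(Y)$ is bounded.
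\end{prop}

The next inequality is due to Pisier and Xu \cite{PX}. We include a proof because we need it for Hilbert spaces.

\begin{lemma}\label{px}
Let $1<p<2$, and let $(M_k)_{k\le n}$ be a martingale in a separable Hilbert space, with differences $d_k$. Then $E\,V_p(M)^p\le C_p\sum_kE|d_k|^p$.
\end{lemma}
\pf{Lemma \ref{px}} Fix $\lambda>0$ and write $M=M_0+M'+M''$, where the differences of $M'$ and $M''$ are the conditionally centred versions of $d_k{\bf 1}_{|d_k|\le\lambda}$ and $d_k{\bf 1}_{|d_k|>\lambda}$. Consider the successive stopping times at which $M'$ has moved by more than $\lambda/2$ since the previous one. There are at least $N_\lambda(M')$ of them, so orthogonality gives $\lambda^2EN_\lambda(M')\le4E|M'_n|^2$. Since $\lambda N_\lambda(M'')\le V_1(M'')$,
$$
EN_{2\lambda}(M)\le\sum_kE\Big[4\lambda^{-2}|d_k|^2{\bf 1}_{|d_k|\le\lambda}+2\lambda^{-1}|d_k|{\bf 1}_{|d_k|>\lambda}\Big].
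$$
Integrate against $\lambda^{p-1}d\lambda$ and use (\ref{count}).\fin

Finally, we recall a consequence of Yan's theorem \cite{Yan}.

\begin{prop}\label{yan}
Let $\mathcal A$ be a convex subset of $L^1(P)$ which contains $0$ and is bounded in probability. There is a probability $Q$ equivalent to $P$, with bounded density, such that $\sup_{\xi\in\mathcal A}E_Q\xi<\infty$.
\end{prop}

\section{First case: when $\sigma$ does not depend on $x$}

From now on, $(\Omega,(\F_t)_{t\in[0,1]},P)$ satisfies the usual conditions, $g$ is a continuous adapted real process with $g_0=0$, and $\mu\in(0,1)$. Both $g_t$ and $\F_t$ are extended as constants to $t\le0$ and to $t\ge1$.

Let $\K=\{u:|u|_{\infty,\mu}\le1\}$, which is compact for the uniform topology. We denote by $\U^\mu$ the set of adapted processes with paths in $\K$, with the topology of uniform convergence in probability. Its subset $\U^\mu_0$ consists of the processes whose paths have a deterministic Lipschitz constant. For these, $\int_0^1u\,dg=u_1g_1-\int_0^1g_s\dot u_s\,ds$ is a Riemann--Stieltjes integral.

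The set $\U_0^\mu$ is dense in $\U^\mu$. Indeed, consider the delayed affine interpolation
\begin{equation}\label{Tn}
(T_nu)_t=\int_0^1u\big((\lfloor nt+y\rfloor-1)^+/n\big)\,dy .
\end{equation}
It uses only the values $u_{k/n}$ with $k/n\le t$. It maps $\K$ into itself by Jensen's inequality. For $u\in\K$, the function $T_nu$ is $n$-Lipschitz and $|T_nu-u|_\infty\le(2/n)^\mu$.

If $\sigma=\sigma(t,u)$ is Lipschitz, then $\sigma(t,u_t)$ is a fixed multiple of a control. It is therefore enough to study the integrals of the controls themselves.

\begin{definition}
The process $g$ is a $\mu$-integrator if $\{\int_0^1u\,dg:u\in\U_0^\mu\}$ is bounded in probability.
\end{definition}

For $\theta\in[0,1)$ and $j\ge0$, let $\pi_j$ be the partition of $[0,1]$ cut out by $\theta+2^{-j}\Z$. Given a probability $Q$, we set, for $I=[s,t]$,
$$
\Delta_Ig=g_t-g_s,\qquad\alpha_I=E_Q[\Delta_Ig\,|\,\F_s],\qquad m_j=\sum_{I\in\pi_j}E_Q|\alpha_I| .
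$$
The mean variations $m_j$ are nondecreasing in $j$, by Jensen's inequality. For a quasimartingale they are bounded.

\begin{thm}\label{char}
The following conditions are equivalent.
\begin{enumerate}
\item[(i)] The process $g$ is a $\mu$-integrator.
\item[(ii)] There are $\theta\in[0,1)$ and a probability $Q$ equivalent to $P$ such that
\begin{equation}\label{cond}
E_Q|g|_\infty<\infty\qquad\mbox{and}\qquad\sum_{j\ge0}2^{-j\mu}m_j<\infty .
\end{equation}
\item[(iii)] The map $u\mapsto\int_0^1u\,dg$ extends to a continuous map from $\U^\mu$ to $L^0$.
\end{enumerate}
\end{thm}

\pf{Theorem \ref{char}}
\begin{itemize}
\item {\it (i) implies (ii).} After an equivalent change of probability, $|g|_\infty$ is integrable, and so are the integrals of the elements of $\U_0^\mu$. Proposition \ref{yan} gives $Q$ such that $E_Q|g|_\infty<\infty$ and
\begin{equation}\label{bd}
\sup_{u\in\U_0^\mu}E_Q\int_0^1u\,dg<\infty .
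\end{equation}
For $t\in\R$ and $h=2^{-j}$, let $\bar g_j(t)=h^{-1}\int_t^{t+h}g_s\,ds$, and let $\psi_{j,t}$ be the tent function of height $1$ on $[t,t+2h]$. Set
$$
\delta_j(t)=E_Q\Big[\int_0^1\psi_{j,t}\,dg\,\Big|\,\F_t\Big]=E_Q[\bar g_j(t+h)-\bar g_j(t)\,|\,\F_t]
$$
and $n_j=\int_\R E_Q|\delta_j(t)|\,dt$. The integrand is right-continuous in $t$, hence measurable. The process
$$
u=\sum_{j\le n}2^{-j\mu}\sum_{t\in\theta+2^{-j}\Z}{\rm sgn}(\delta_j(t))\,\psi_{j,t}
$$
is adapted, because $\psi_{j,t}$ vanishes before time $t$. The inner sum is bounded by $1$ and is $2^{j+1}$-Lipschitz, so that
$$
|u_s-u_{s'}|\le\sum_j2^{1-j\mu}\min(1,2^j|s-s'|)\le C|s-s'|^\mu .
$$
Hence $u/C\in\U_0^\mu$, with $C$ depending only on $\mu$. We apply (\ref{bd}), let $n\to\infty$ and integrate over $\theta\in[0,1)$. This gives
\begin{equation}\label{nj}
\sum_j2^{j(1-\mu)}n_j<\infty .
\end{equation}

It remains to pass from tents to increments. We have $\bar g_{i-1}(t)-\bar g_i(t)=\frac12(\bar g_i(t+2^{-i})-\bar g_i(t))$, and $\bar g_i(t)\to g_t$ in $L^1(Q)$. Therefore
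$$
E_Q[\bar g_j(t)-g_t\,|\,\F_t]=\frac12\sum_{i>j}\delta_i(t).
$$
Use this at the times $t$ and $t+h$ in the identity
$$
g_{t+h}-g_t=[\bar g_j(t)-g_t]+[\bar g_j(t+h)-\bar g_j(t)]-[\bar g_j(t+h)-g_{t+h}].
$$
We obtain
$$
\int_0^1m_j\,d\theta=2^j\int_\R E_Q\big|E_Q[g_{t+h}-g_t\,|\,\F_t]\big|\,dt\le2^j\sum_{i\ge j}n_i .
$$
As $\mu<1$, (\ref{nj}) shows that $\sum_j2^{-j\mu}m_j$ is integrable in $\theta$. So (\ref{cond}) holds for almost every $\theta$.

\item {\it (ii) implies (iii).} We first record how to localize (compare \cite[Lemma 3.2]{BS}).
\begin{lemma}\label{stop}
Assume (\ref{cond}) and let $R>0$. There is a stopping time $\tau$ such that the stopped process $g^\tau$ satisfies (\ref{cond}) with the same $Q$ and $\theta$, $|g^\tau|_\infty\le R$, and $\tau=1$ on $\{|g|_\infty\le R\}$. If the paths of $g$ are in $\C^\beta$, the same holds with $|\cdot|_\beta$ in place of $|\cdot|_\infty$.
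\end{lemma}
\pf{Lemma \ref{stop}} Either seminorm of $g$ on $[0,t]$ is adapted, nondecreasing and left-continuous in $t$. Let $\tau$ be the infimum of the times at which it exceeds $R$, with $\inf\emptyset=1$. For $I=[s,t]$,
$$
\Delta_Ig^\tau={\bf 1}_{\tau>s}\,\Delta_Ig-{\bf 1}_{s<\tau<t}\,(g_t-g_\tau).
$$
Hence stopping increases $m_j$ by at most $2E_Q|g|_\infty$.\fin

For an adapted process $v$, consider the Riemann sums
$$
S^j_t(v)=\sum_{[s,s']\in\pi_j}v_s\,(g_{s'\wedge t}-g_{s\wedge t}).
$$
Each interval of $\pi_{j-1}$ is the union of at most two intervals of $\pi_j$. Thus
\begin{equation}\label{diff}
S^j_t(v)-S^{j-1}_t(v)=\sum_{I=[s,s']\in\pi_j}w_I\,(g_{s'\wedge t}-g_{s\wedge t}),\qquad|w_I|\le2^{-j\mu}|v|_\mu,
\end{equation}
where $w_I$ is $\F_s$-measurable. Suppose that $|g|_\infty\le R$. Then
$$
E_Q\sum_{I\in\pi_j}(\Delta_Ig)^2=E_Qg_1^2-2\sum_{I=[s,s']\in\pi_j}E_Q[g_s\alpha_I]\le(R+m_j)^2 .
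$$
In (\ref{diff}), split $\Delta_Ig$ into $\alpha_I$ and the martingale difference $\Delta_Ig-\alpha_I$. For $u\in\U^\mu$, this yields
$$
E_Q|S_1^j(u)-S_1^{j-1}(u)|\le2^{-j\mu}(R+2m_j),
$$
which is summable. By Lemma \ref{stop}, $S^j_1(u)$ converges in probability, uniformly in $u\in\U^\mu$, also when $g$ is unbounded. Each $S_1^j$ is continuous, hence so is the limit. On $\U_0^\mu$, the limit is the Riemann--Stieltjes integral.

\item {\it (iii) implies (i).} If $u^n\in\U_0^\mu$ and $\varepsilon_n\to0$ in $[0,1]$, then $\varepsilon_nu^n\to0$ in $\U^\mu$. Hence $\varepsilon_n\int_0^1u^n\,dg\to0$ in probability, which is (i).\fin
\end{itemize}

Condition (\ref{cond}) involves only conditional expectations, under an unknown probability. For H\"older signals it nevertheless constrains the paths.

\begin{thm}\label{dec}
Let $0<\mu<\beta<1$ and $p=1+\mu/\beta$. Let $g$ be a $\mu$-integrator with paths in $\C^\beta$. Then $g$ has a unique decomposition $g=M+A$, where $M$ is a continuous local martingale, $M_0=0$, and $A$ is a continuous adapted process with $V_p(A)<\infty$ a.s. If $\beta>1/2$, then $M=0$.
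\end{thm}

\pf{Theorem \ref{dec}} A continuous local martingale with finite variation of some order less than $2$ has zero bracket, so it is constant. This gives uniqueness. It also gives the last assertion, since $V_{1/\beta}(g)\le|g|_\beta$.

Take $Q$ and $\theta$ as in (\ref{cond}). By Girsanov's theorem, a continuous $Q$-local martingale is a continuous $P$-local martingale plus a continuous process of finite variation. So it suffices to find the decomposition under $Q$. By uniqueness, decompositions of stopped processes are consistent. Lemma \ref{stop} thus allows us to assume that $|g|_\beta\le R$. Fix $r\in(p,2)$ and set
$$
\lambda_j=2^{-j\beta},\qquad c_j=2^{-j\mu}m_j=\lambda_j^{p-1}m_j,\qquad\mbox{so that }\sum_jc_j<\infty .
$$

{\it First step: construction of $A$.} Let $A^j$ start from $0$ and be affine with increment $\alpha_I$ on each $I\in\pi_j$. This process is continuous and adapted, $E_QV_1(A^j)=m_j$, and $g-A^j$ is a martingale along $\pi_j$. Hence $D^j=A^j-A^{j-1}$ is a martingale along $\pi_{j-1}$. Moreover,
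$$
V_1(D^j;I)\le C\lambda_j\quad(I\in\pi_{j-1}),\qquad E_QV_1(D^j)\le2m_j .
$$
Lemma \ref{px} and (\ref{cut}) give
$$
E_QV_r(D^j)^r\le C\,E_Q\sum_{I\in\pi_{j-1}}V_1(D^j;I)^r\le C\lambda_j^{r-1}m_j=C\lambda_j^{r-p}c_j .
$$
So $A^j$ converges uniformly, a.s.\ and in $L^r(Q)$, to a continuous adapted process $A$. The process $g-A$ is a martingale along every $\pi_j$, hence on $[0,1]$ by dominated convergence. With $\eta=2^{-\beta(r-p)/r}<1$, the inequalities of Minkowski and Jensen give
\begin{equation}\label{tail}
E_QV_r(A-A^l)^r\le C\lambda_l^{r-p}\Big(\sum_{j>l}\eta^{j-l}c_j^{1/r}\Big)^r\le C\lambda_l^{r-p}\sum_{j>l}\eta^{j-l}c_j .
\end{equation}

{\it Second step: the exponent $p$.} We count the oscillations of size $2\lambda_l$ by writing $A=A^l+(A-A^l)$. By (\ref{count}) and (\ref{tail}),
$$
\lambda_l^p\,E_QN_{2\lambda_l}(A)\le\lambda_l^{p-1}m_l+\lambda_l^{p-r}E_QV_r(A-A^l)^r\le c_l+C\sum_{j>l}\eta^{j-l}c_j .
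$$
The right-hand side is summable in $l$. As $N_\lambda$ is nonincreasing in $\lambda$, the integral $\int_0^2\lambda^{p-1}N_\lambda(A)\,d\lambda$ is a.s.\ finite. The integral over $[2,\infty)$ is finite because $A$ is continuous. By (\ref{count}), $V_p(A)<\infty$ a.s.\fin

We can now measure what anticipation changes. A $\mu$-integrator is also a $\nu$-integrator for $\nu>\mu$.

\begin{definition}
We denote by $\mad$ the infimum of the $\mu\in(0,1)$ for which $g$ is a $\mu$-integrator, with $\inf\emptyset=1$. We denote by $\man$ the same quantity for the constant filtration equal to $\F_1$.
\end{definition}

Clearly $\mad\le\man$. By (\ref{young}),
\begin{equation}\label{pv}
V_p(g)<\infty\ \mbox{ a.s.}\quad\Longrightarrow\quad\man\le1-1/p .
\end{equation}

\begin{thm}\label{ineq}
\begin{enumerate}
\item[(a)] If $\beta\in(1/2,1)$ and the paths of $g$ are H\"older of every order below $\beta$, then $\man\le\mad/(\mad+\beta)$.
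\item[(b)] For every continuous adapted $g$, one has $\man\le\max(\mad,1/2)$.
\end{enumerate}
\end{thm}

\pf{Theorem \ref{ineq}} (a) By (\ref{pv}), $\mad\le1-\beta<1/2$. Take $\mad<\mu<1/2<\beta'<\beta$. Theorem \ref{dec} and (\ref{pv}) give $\man\le\mu/(\mu+\beta')$. Let $\mu\to\mad$ and $\beta'\to\beta$.

(b) Let $\max(\mad,1/2)<\mu<\nu<1$, and take $Q$ and $\theta$ as in (\ref{cond}). By (\ref{diff}), every Lipschitz function $u$ with $|u|_{\infty,\nu}\le1$ satisfies
$$
\Big|\int_0^1u\,dg\Big|\le\sum_{j\ge0}2^{-j\nu}V_1(g;\pi_j).
$$
It suffices to show that this series converges a.s. By Lemma \ref{stop} we may assume $g$ bounded. Choose $r>1$ such that $\kappa=1-(1-\mu)/r$ is less than $\nu$; note that $\kappa>1/2$.

Fix $j$ and put $\pi_{-1}=\{0,1\}$. For $t\in\pi_j$ and $-1\le i\le j$, let $t(i)$ be the first point of $\pi_i$ in $[t,1]$, and let $G^i_t=E_Q[g_{t(i)}\,|\,\F_t]$. Then $G^j_t=g_t$, $G_t^{-1}={\bf 1}_{t>0}E_Q[g_1\,|\,\F_t]$, and
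$$
G^{i-1}_t-G^i_t=\sum{\bf 1}_{(s,s']}(t)\,E_Q[\alpha_{[s',s'']}\,|\,\F_t],
$$
the sum being over the intervals $[s,s'']$ of $\pi_{i-1}$ which are cut by a point $s'$ of $\pi_i$.

Suppose that $(s,s']$ contains $n$ points of $\pi_j$. By the Cauchy--Schwarz inequality and Burkholder's square function inequality, the variation of ${\bf 1}_{(s,s']}(t)E_Q[\xi\,|\,\F_t]$ along $\pi_j$ has expectation at most $C\sqrt n\,\|\xi\|_{L^r(Q)}$. In the sum above, $n\le2^{j-i}$. Since the $\alpha_I$ are bounded and $m_i\le C2^{i\mu}$, H\"older's inequality gives
$$
\sum_{I\in\pi_i}\|\alpha_I\|_{L^r(Q)}\le C2^{i(1-1/r)}m_i^{1/r}\le C2^{i\kappa}.
$$
Consequently $E_QV_1(g;\pi_j)\le C\sum_{i=0}^j2^{(j-i)/2}2^{i\kappa}\le C2^{j\kappa}$, and the series converges.\fin

We close the section by showing that (\ref{region}) is the only constraint. The examples off the diagonal are jump martingales whose jumps have been spread over short intervals. The sign of a jump is known as soon as it starts, but a H\"older control has too little time to profit from it. A controller who anticipates can move in advance.

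\begin{thm}\label{pairs}
Let $\beta\in(1/2,1)$ and $0\le\mu_1\le\mu_2\le\mu_1/(\mu_1+\beta)$. On a suitable filtered space there is an adapted process $g$ with stationary increments, H\"older of every order below $\beta$, for which $\mad=\mu_1$ and $\man=\mu_2$.
\end{thm}

\pf{Theorem \ref{pairs}} We need a lower bound on $\man$.
\begin{lemma}\label{low}
Let $H\in(0,1)$. If $g$ has stationary increments and $P(|g_h|\ge h^H)\ge c>0$ for all small $h$, then $\man\ge1-H$.
\end{lemma}
\pf{Lemma \ref{low}} Let $g$ be a $\nu$-integrator for the constant filtration. For this filtration $m_j=E_QV_1(g;\pi_j)$. By Theorem \ref{char}, $2^{-j\nu}V_1(g;\pi_j)\to0$ a.s., for some $\theta$. At least $2^j-1$ intervals of $\pi_j$ have length $2^{-j}$. For large $j$, the proportion of them with $|\Delta_Ig|\ge2^{-jH}$ has mean at least $c$, so it exceeds $c/2$ with probability at least $c/2$. This forces $\nu>1-H$.\fin

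{\it The diagonal.} If $\mu_1=0$, then $\mu_2=0$ and we take $g=0$. If $\mu_1=\mu_2>0$, take an fBm of index $H=1-\mu_1\ge\beta$. Lemma \ref{low} and (\ref{pv}) give $\man=1-H$. Theorem \ref{ineq}(a), with $H$ in place of $\beta$, then gives $\mad\ge1-H$.

{\it The case $0<\mu_1<\mu_2$.} Set $p=1/(1-\mu_2)$ and $\gamma=\mu_1/(p-1)$. The hypotheses give $\beta\le\gamma<1/p$, hence $1<p<2$. Let $\Pi$ be a Poisson measure on $\R\times[-1,1]$ with intensity $ds\,|z|^{-1-p}dz$, and let $\tilde\Pi$ be the compensated measure. Let $\F_t$ be generated by the atoms with $s\le t$, with the usual augmentation. With $\phi(y)=\min(y^+,1)$, define
$$
f_{t,h}(s,z)=\phi\Big(\frac{t+h-s}{|z|^{1/\gamma}}\Big)-\phi\Big(\frac{t-s}{|z|^{1/\gamma}}\Big)
$$
and
\begin{equation}\label{shot}
g_t=\int z\,f_{0,t}(s,z)\,\tilde\Pi(ds,dz).
\end{equation}
This process is adapted. Its increments $g_{t+h}-g_t=\int zf_{t,h}\,d\tilde\Pi$ are centred and stationary. We have
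$$
0\le f_{t,h}\le1\wedge h|z|^{-1/\gamma},\qquad\int_\R f_{t,h}\,ds=h,\qquad\int_{-\infty}^tf_{t,h}\,ds\le h\wedge|z|^{1/\gamma}.
$$
For $k\ge2$, the $k$-th cumulant of $g_h$ is therefore bounded in absolute value by
$$
2h\int_0^1z^{k-1-p}(1\wedge hz^{-1/\gamma})^{k-1}dz\le C_kh^{1+\gamma(k-p)}\le C_kh^{\gamma k},
$$
as one sees by setting $z=h^\gamma y$. Hence $Eg_h^{2k}\le C_kh^{2k\gamma}$ for all $k$. By Kolmogorov's criterion, $g$ has a version which is H\"older of every order below $\gamma$, and $E|g|_\infty<\infty$.

Only the atoms with $s\le t$ contribute to $E[g_{t+h}-g_t\,|\,\F_t]$. Thus
$$
E\big|E[g_{t+h}-g_t\,|\,\F_t]\big|\le4\int_0^1z^{-p}(h\wedge z^{1/\gamma})\,dz\le Ch^{1-\gamma(p-1)}=Ch^{1-\mu_1}.
$$
With $Q=P$ and $\theta=0$ we get $m_j\le C2^{j\mu_1}$. By Theorem \ref{char}, $\mad\le\mu_1$.

For small $h$, the set $[0,h/2]\times\{h^{1/p}\le|z|\le2h^{1/p}\}$ has intensity $(1-2^{-p})/p$. On this set $f_{0,h}=1$, because $\gamma p<1$. With a fixed positive probability, the set contains exactly one atom $(s,z)$. In that case $g_h$ is the sum of $z$ and an independent symmetric variable, so $|g_h|\ge h^{1/p}$ with conditional probability at least $1/2$. Lemma \ref{low} gives $\man\ge1-1/p=\mu_2$. Finally, Theorem \ref{ineq}(a), applied with $\gamma$, gives
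$$
\mu_2\le\man\le\frac{\mad}{\mad+\gamma}\le\frac{\mu_1}{\mu_1+\gamma}=\mu_2 .
$$
All these inequalities are thus equalities.\fin

The process (\ref{shot}) also shows that the exponent of Theorem \ref{dec} is optimal when $\beta>1/2$ and $\mu\le1-\beta$. Given $1<p<1+\mu/\beta$, choose $\gamma>\beta$ with $\gamma p<1$ and $\gamma(p-1)<\mu$. Then (\ref{shot}) is a $\mu$-integrator with paths in $\C^\beta$, and by (\ref{pv}) its $p'$-variation is not a.s.\ finite for any $p'<p$. The constant $1/2$ of Theorem \ref{ineq}(b) is optimal as well: Brownian motion has $\mad=0$, and $\man\ge1/2$ by Lemma \ref{low}.

\section{Second case: when $\sigma$ depends on $x$}

In this section $\beta\in(1/2,1)$, $p=1/\beta$, and $g$ is a $\mu$-integrator with paths in $\C^\beta$. We fix $x_0\in\R$, and $Q$ and $\theta$ as in (\ref{cond}). The functions $\sigma,b:[0,1]\times\R\times[-1,1]\to\R$ are of class ${\rm C}^6$, bounded together with their derivatives.

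\begin{thm}\label{sde}
Let $u\in\U^\mu$. For every continuous process $x$ of finite $p$-variation, the Riemann sums
\begin{equation}\label{rs}
\sum_{[s,s']\in\pi_j}\sigma(s,x_s,u_s)\,(g_{s'\wedge t}-g_{s\wedge t})
\end{equation}
converge a.s., uniformly in $t$. With this definition of the integral, (\ref{eq}) has a unique continuous solution $x^u$ of finite $p$-variation. It is adapted, and $u\mapsto x^u$ is continuous on $\U^\mu$ for uniform convergence in probability.
\end{thm}

For $u\in\U_0^\mu$, $x^u$ is the usual Young solution. By density, $x^u$ does not depend on the choice of $Q$ and $\theta$. The assumption that $g$ is a $\mu$-integrator is necessary. Without it, by Theorem \ref{char}, the Young solution has no continuous extension to $\U^\mu$ even for $\sigma=u$ and $b=0$.

\medskip
\pf{Theorem \ref{sde}} We move the control from the coefficient into the signal. Let $\mathcal H$ be the Sobolev space $W^{3,2}((0,1)\times(-1,1))$, which embeds in the ${\rm C}^1$ functions on the closed rectangle. Evaluation at $(t,a)$ is thus the scalar product with a vector $e(t,a)\in\mathcal H$, and $e$ is bounded and Lipschitz. The maps $\Sigma(x)=\sigma(\cdot,x,\cdot)$ and $B(x)=b(\cdot,x,\cdot)$ are of class ${\rm C}^3$ from $\R$ to $\mathcal H$, bounded together with their derivatives. Set
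$$
v_t=e(t,u_t),\qquad Y^j=S^j(v),\qquad Z_t=\int_0^tv_s\,ds .
$$
Then $|v|_{\infty,\mu}\le C$, $V_p(Z)\le C$ and $V_p(Y^0)\le C|g|_\beta$. By Lemma \ref{stop} and Lemma \ref{key} below, for each $R$ there is a summable sequence $(\varepsilon_j)$, independent of $u$, such that
\begin{equation}\label{unif}
E_Q\big[{\bf 1}_{|g|_\beta\le R}\,V_p(Y^j-Y^{j-1})\big]\le\varepsilon_j .
\end{equation}
Hence $Y^j$ converges a.s.\ in $p$-variation to a continuous adapted process $Y$.

By (\ref{young}), the sum (\ref{rs}) differs from $\int_0^t\langle\Sigma(x_s),dY^j_s\rangle$ by at most
$$
C\sum_{I\in\pi_j}V_p(x;I)\,V_p(g;I)\le C\,V_p(x)\,|g|_\beta\,2^{-j(\beta-1/2)} .
$$
By (\ref{young}) again, it converges uniformly to $\int_0^t\langle\Sigma(x_s),dY_s\rangle$. So (\ref{eq}) is the Young equation
$$
x_t=x_0+\int_0^t\langle\Sigma(x_s),dY_s\rangle+\int_0^t\langle B(x_s),dZ_s\rangle .
$$
By Proposition \ref{lyons}, its unique solution is $x^u=\Phi(Y,Z)$. This solution is adapted, since $Y$ and $Z$ are.

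For fixed $j$, $\Phi(Y^j,Z)$ is a function $X^j(\omega,u)$ which is measurable in $\omega$ and continuous in $u\in\K$. By (\ref{unif}), $\sup_jV_p(Y^j)$ is bounded in probability and $V_p(Y-Y^j)\to0$ in probability, both uniformly in $u\in\U^\mu$. Since $\Phi$ is Lipschitz on bounded sets, the following holds uniformly in the control:
\begin{equation}\label{approx}
|x^u|_\infty\mbox{ is bounded in probability, and }|X^j-x^u|_\infty\to0\mbox{ in probability.}
\end{equation}
The continuity of $u\mapsto x^u$ follows.\fin

\begin{lemma}\label{key}
Suppose that $|g|_\beta\le R$. If $v$ is an adapted $\mathcal H$-valued process with $|v|_\mu\le1$, then
$$
E_QV_p\big(S^j(v)-S^{j-1}(v)\big)\le C_p\,2^{-j\mu}(R+m_j).
$$
\end{lemma}
\pf{Lemma \ref{key}} Along $\pi_j$, the process (\ref{diff}) is the sum of two processes. The first has increments $w_I\alpha_I$, so its expected total variation is at most $2^{-j\mu}m_j$. The second is a martingale whose differences $w_I(\Delta_Ig-\alpha_I)$ have norm at most $2R\,2^{-j\mu}|I|^\beta$. Since $\sum_I|I|^{\beta p}=1$, Lemma \ref{px} bounds its expected $p$-variation by $CR\,2^{-j\mu}$. Inside an interval $I\in\pi_j$, the $p$-variation of (\ref{diff}) is at most $R\,2^{-j\mu}|I|^\beta$. We conclude by (\ref{cut}).\fin

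Let now $\ell$ be bounded and continuous on $[0,1]\times\R\times[-1,1]$, and consider the cost
$$
J(u)=E\int_0^1\ell(t,x^u_t,u_t)\,dt,\qquad u\in\U^\mu .
$$
Although $\K$ is compact, $\U^\mu$ in general is not, so we enlarge it.

\begin{definition}
Let $\K_t$ be the $\sigma$-field on $\K$ generated by the $u_s$, $s\le t$. A randomized control is a probability kernel $q_\omega(du)$ from $\Omega$ to $\K$ such that $\omega\mapsto q_\omega(D)$ is $\F_t$-measurable for all $t$ and all $D\in\K_t$. Their set is denoted by $\mathcal V$.
\end{definition}

A control $u\in\U^\mu$ is identified with the kernel $\delta_{u(\omega)}$. For $q\in\mathcal V$, we equip $\Omega\times\K$ with the filtration $\F_t\otimes\K_t$, to which the coordinate $u$ is adapted, and with the probabilities $P(d\omega)q_\omega(du)$ and $Q(d\omega)q_\omega(du)$.

By the definition of $\mathcal V$, an integrable function of $\omega$ has the same conditional expectation given $\F_t\otimes\K_t$ as given $\F_t$. The mean variations of $g$ and of its stopped versions are therefore unchanged, and so is the density $dP/dQ$. The proof of Theorem \ref{sde} thus applies on $\Omega\times\K$, and (\ref{approx}) holds uniformly in $q\in\mathcal V$. This defines the state and the cost $J(q)$.

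\begin{thm}\label{opt}
Under the assumptions of this section, there is $q^*\in\mathcal V$ such that
$$
J(q^*)=\inf_{q\in\mathcal V}J(q)=\inf_{u\in\U^\mu}J(u)=\inf_{u\in\U^\mu_0}J(u).
$$
\end{thm}

\pf{Theorem \ref{opt}} {\it First step: compactness.} Say that $q^n\to q$ if $q^n(f)\to q(f)$ weakly in $L^2(P)$ for every $f\in{\rm C}(\K)$. Since ${\rm C}(\K)$ is separable, a diagonal extraction and the Riesz representation theorem show that every sequence of kernels has a convergent subsequence. If $q^n\in\mathcal V$ and $f$ depends only on $u|_{[0,t]}$, then $q(f)$ is $\F_t$-measurable, because $L^2(\F_t)$ is weakly closed. By the monotone class theorem, $q\in\mathcal V$.

{\it Second step: continuity.} If $q^n\to q$, then $E\int F\,dq^n\to E\int F\,dq$ for every $F\in L^1(P;{\rm C}(\K))$, by density of simple functions. This applies to
$$
F^j(\omega,u)=\int_0^1\ell(t,X^j_t(\omega,u),u_t)\,dt .
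$$
As $\ell$ is bounded, and uniformly continuous on compact sets, (\ref{approx}) shows that $E\int F^j\,dq\to J(q)$ uniformly in $q\in\mathcal V$. So $J$ is sequentially continuous on $\mathcal V$, and it attains its infimum at some $q^*$. Since $X^j$ converges a.s., we also have $J(q)=E\int\limsup_jF^j\,dq$ for every $q\in\mathcal V$.

{\it Third step: equality of the infima.} Let $q^n$ be the image of $q^*$ under the map $T_n$ of (\ref{Tn}). Then $q^n\in\mathcal V$ and $q^n\to q^*$, so $J(q^n)\to J(q^*)$.

Fix $n$. The law of $(u_0,\dots,u_{k/n})$ under $q^*_\omega$ is $\F_{k/n}$-measurable. Hence the conditional law of $u_{k/n}$, given $\omega$ and $(u_0,\dots,u_{(k-1)/n})$, has an $\F_{k/n}\otimes\mathcal B(\R^k)$-measurable version. We apply the quantile functions of these laws, in succession, to the coordinates of $\xi\in(0,1)^n$, and we interpolate as in (\ref{Tn}). This gives a jointly measurable family of adapted processes $u^\xi$ such that, for almost every $\omega$, $q^n_\omega$ is the law of $u^\xi(\omega)$ under Lebesgue measure. For almost every $\xi$, $u^\xi$ belongs to $\U_0^\mu$ after modification on a null set. By Fubini's theorem,
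$$
J(q^n)=\int J(u^\xi)\,d\xi\ge\inf_{u\in\U_0^\mu}J(u).
$$
Let $n\to\infty$, and recall that $\U_0^\mu\subset\U^\mu\subset\mathcal V$.\fin

As an example, take the signal (\ref{shot}) with parameters $p=4/3$ and $\gamma=3/5$. Its paths are H\"older of every order below $3/5$, for which Young's condition in \cite{MN} reads $\mu>2/5$. For $\mu<1/4$, the integrals of anticipating controls are not even bounded in probability. Theorems \ref{sde} and \ref{opt} apply for every $\mu>1/5$, and the continuity in Theorem \ref{sde} fails, with $\sigma=u$ and $b=0$, for every $\mu<1/5$.

\end{document}
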